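# Total Work in Progress Determines Almost Every Single-Server Jackson Network, up to the Order of Stations in Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total number of jobs in a queueing network says nothing directly about where those jobs are. We prove that, for stable open Jackson networks of single-server stations, its law as a process nevertheless determines the network for almost all rates. Fix any routing graph, with branching, merging and feedback allowed, and take rates outside a proper algebraic set. Then every such network with the same total-count process, whatever its size and graph, arises by relabelling stations and permuting service rates along unbranched series runs. This is a generic converse of Weber's interchangeability theorem. The arrival rate, the histogram of the count and the busy periods serving one or two jobs suffice, and the two-job periods cannot in general be dropped. For the same rates, passive observation of the count determines its full nonlinear response to load and routing changes, and its steady-state response to capacity changes. Neither sufficiency nor time-reversibility of the count is needed. The results concern exact laws; we give no sample-size bounds.

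## 1 Introduction

The cheapest measurement of a service network is the number $N$ of jobs inside it, its total work in progress (WIP). Casamayor Pujol, Rouska and Sedlak (2026) ask when such an aggregate predicts the effect of a control action. Their method requires the aggregate to be a sufficient statistic for the control, and their notion of equilibrium also requires it to be time-reversible. In a Jackson network, $N$ is sufficient for the overall load, but in general not for a routing weight or the capacity of one station. Their proof that $N$ is reversible covers tandems. It rests on the theorem of Weber (1979) that exponential servers in series can be reordered with no effect visible from outside.

Weber's theorem is also a limit on inference, since no method can separate two networks with the same law of $N$. The prediction problem therefore depends on a prior question: **which networks have the same total-WIP process?**

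One might expect many to do so. With infinite-server stations, the law of $N$ depends only on the arrival rate and a phase-type sojourn law, which typically has a continuum of representations. For single-server stations, the strongest results we know are those of Glynn and Mandjes (2026). They record where each job enters and leaves, and their general theorems assume that every station is an entrance or that every station is an exit. We show that, for generic rates, none of this is needed. Two jobs delay each other only when they are at the same station, and these collisions reveal the stations.

### Contributions

1. **Identification** (Theorem 1). On every routing graph, for rates outside a proper algebraic set, the law of $N$ determines the network up to labels and Weber's interchanges. The competing Jackson network is not assumed generic, or of the same size or graph.
2. **Prediction** (Corollary 1). For those rates, the law of $N$ determines its response to finite changes of load and routing, and its steady-state response to changes of capacity.
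3. **Prediction without equilibrium** (Corollary 2). For those rates, a feed-forward network has reversible total WIP only if it is a disjoint union of tandems.
4. **Two cases with weaker assumptions** (Proposition 2). A tandem is identified, up to order, at all stable rates. If every station is an entrance, or every station is an exit, identification holds for every routing matrix and almost all service rates.

**What is taken from earlier work.** We use product form and time reversal (Jackson, 1963; Kelly, 1979), interchangeability (Weber, 1979), uniqueness of minimal realisations (Kalman, 1963) and generic controllability (Lin, 1974). Glynn and Mandjes (2026) observed that the histogram of $N$ gives the number of stations and their loads, and they used one-job busy periods for identification. Our collision expansion is modelled on the Born series of scattering theory.

**Scope.** Stations have one exponential server and unlimited waiting room, input is Poisson, and routing is Markov.

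## 2 Setting and background

### 2.1 Networks and pipelines

A *network* has stations $1,\dots,K$, external arrival rates $\alpha_j$, service rates $\mu_i$, routing probabilities $p_{ij}$ and exit probabilities $p_{i0}$. We take $p_{ii}=0$, since self-routing only rescales $\mu_i$. Put

$$Q_{ij}=\mu_ip_{ij}\ \ (i\ne j),\qquad Q_{ii}=-\mu_i,\qquad \beta_i=\mu_ip_{i0},\qquad \lambda=\sum_j\alpha_j .$$

Here $\alpha$ is a row and $\beta$ a column. We write $e_j$ for the unit rows and $E_j=e_j^{\mathsf T}e_j$ for the *station projectors*.

The *routing graph* lists the entrances ($\alpha_j>0$), the edges ($Q_{ij}>0$) and the exits ($\beta_i>0$). These positive numbers are the *rates*. They are free coordinates for the networks on a given graph.

Every station is assumed to be reachable from an entrance and able to reach an exit. With $r=\alpha(-Q)^{-1}$ and $r^*=(-Q)^{-1}\beta=\mathbf 1$, the loads are $\rho_j=rE_jr^*>0$. We assume $\rho_j<1$. In stationarity, product form gives

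$$\mathbb E z^N=\prod_j\frac{1-\rho_j}{1-\rho_jz}.\tag{1}$$

An edge $(i,j)$ is a *link* if it is the only way out of $i$ and the only way into $j$, counting exits and entrances. A *pipeline* is a maximal path of links, possibly a single station. A *rearrangement* permutes the service rates within each pipeline and keeps $\alpha$ and $p$ fixed.

### 2.2 Short busy periods

Encode the state $n$ by the monomial $x^n=\prod_j x_j^{n_j}$. Let $\varphi_i$ lower the exponent of $x_i$ by one, giving zero if that exponent is zero. The forward generator is $\mathcal L+\mathcal A+\mathcal D-\lambda$, where

$$\mathcal A=\sum_j\alpha_jx_j,\qquad \mathcal L=\sum_{i,j}Q_{ij}x_j\varphi_i,\qquad \mathcal D=\sum_i\beta_i\varphi_i .$$

Identify a row $v$ with $\sum_jv_jx_j$. Define matrices $W_k$ by $vW_k=\mathcal D\mathcal L^k\mathcal Av$, and put $W(t)=\sum_kt^kW_k/k!$.

In a busy period serving one job, $N$ moves $1\to0$. In one serving two jobs, it moves $1\to2\to1\to0$. The holding times have the defective densities

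$$\lambda^{-1}e^{-\lambda t}\,\alpha e^{tQ}\beta
\qquad\text{and}\qquad
\lambda^{-1}e^{-\lambda(t_0+t_1+t_2)}\,\alpha e^{t_0Q}W(t_1)e^{t_2Q}\beta .\tag{2}$$

We call $\lambda$, the marginal law (1) and the densities (2) the *short data*. They are determined by the law of the process $N$.

### 2.3 Interchangeability

**Proposition 1 (known).** *For a network and any rearrangement of it, there is an invertible degree-preserving linear map of polynomials that fixes $1$, preserves total mass, and intertwines their operators $\mathcal A,\mathcal L,\mathcal D$. It depends only on the permuted service rates. In particular, the two networks have the same law of $N$.*

This is Weber's theorem in operator form. Appendix A gives a proof valid inside any network.

## 3 The main result

**Theorem 1 (Identification).** *For every routing graph there is a nonzero polynomial $\Delta$ in the rates with the following property. Let $G$ be a network on that graph with $\Delta\neq0$, and let $G'$ be any network. Then the following are equivalent:*

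1. *$G$ and $G'$ have the same stationary law of the process $N$;*
2. *$G$ and $G'$ have the same short data;*
3. *after relabelling its stations, $G'$ is a rearrangement of $G$.*

The implications $3\Rightarrow1\Rightarrow2$ are in Section 2. Sections 4–6 prove $2\Rightarrow3$.

We include $\prod_{i<j}(\mu_i-\mu_j)$ as a factor of $\Delta$. A station can then be named by its service rate, and a pipeline by its set of service rates. Controls below refer to these names.

**Corollary 1 (Prediction).** *If $\Delta\ne0$, the short data determine:*

- *(a) the law of $N$, started in stationarity, under any piecewise constant change of the arrival rates and routing probabilities within the routing graph, and of the service rates of stations that form a pipeline on their own;*
- *(b) the stationary law of the process $N$ after any stable change of any service rates.*

*Proof.* By Theorem 1 it is enough to compare $G$ with a rearrangement. In (a), the map of Proposition 1 does not depend on the parameters being changed. The two networks therefore have the same law of $N$ when started empty at time $-t$, and we let $t\to\infty$. In (b), the changed networks are again rearrangements of each other. ∎

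The restriction in (a) is necessary. In a two-stage tandem, multiply one service rate by $1+h$ at time $0$. The initial slope of $\mathbb EN$ is $0$ if that station comes first, and $-h\lambda$ if it comes last.

Casamayor Pujol et al. (2026, Section 10) ask whether total WIP stays reversible under branching and merging. For almost all rates it does not.

**Corollary 2.** *If $G$ is feed-forward and $\Delta\ne0$, then $N$ is time-reversible if and only if $G$ is a disjoint union of tandems.*

*Proof.* The time reversal of $G$ is a network with the same service rates and the reversed graph (Kelly, 1979). If $N$ is reversible, this network is a relabelled rearrangement of $G$. The service rates are distinct, so the relabelling maps each pipeline to itself. The directed graph of pipelines thus equals its reverse. It is acyclic, so it has no edges. Conversely, the total WIP of each tandem is reversible (Casamayor Pujol et al., 2026, Lemma 1), and disjoint tandems are independent. ∎

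**Remark 1 (The second job is needed).** Without the two-job density, the short data are determined by $\lambda$, the $K$ loads and the $2K$ numbers $\alpha Q^k\beta$, $k<2K$. The complete routing graph has $K^2+K$ rates. For $K\geq3$ this exceeds $3K+1$, so a typical network shares those data with a continuum of others.

## 4 What one and two jobs reveal

Call $G$ *generic* if its rates are algebraically independent over $\mathbb Q$. We first prove $2\Rightarrow3$ for generic $G$.

### 4.1 Common coordinates

For generic $G$, conjugate $(\alpha,Q,\beta)$ by a positive diagonal matrix whose entries are algebraically independent over the field of the rates. This leaves the $E_j$, $\mu_j$ and $\rho_j$ unchanged. The new triple determines the diagonal matrix rationally, through $r^*$. Counting transcendence degree shows that **all its nonzero entries, including the diagonal of $Q$, are algebraically independent**. We use these coordinates for generic $G$.

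Call $G$ *minimal* if the matrix $(\alpha Q^{i+j}\beta)_{0\le i,j<K}$ is invertible.

**Lemma 1.** *A generic network is minimal. If $G$ is minimal and $G'$ has the same short data, then $G'$ has $K$ stations and the same multiset of loads. Moreover, there is a unique invertible $T$ with*

$$\alpha'T=\alpha,\qquad T^{-1}Q'T=Q,\qquad T^{-1}\beta'=\beta,\qquad T^{-1}W_k'T=W_k\quad(k\ge0).\tag{3}$$

*Proof.* To see that the rows $\alpha Q^k$ span generically, it suffices to exhibit one specialisation where they do. Keep a spanning forest rooted at the entrances, with unit weights and distinct diagonal entries. The right eigenvector for $Q_{jj}$ is nonzero exactly on the path from a root to $j$. So $\alpha$ annihilates no eigenvector, and the rows span. The columns $Q^k\beta$ span by the reversed argument.

The poles of (1) give $K$ and the loads. The first density in (2) gives every $\alpha Q^k\beta$. Two realisations of this sequence of minimal dimension are related by a unique similarity (Kalman, 1963). The second density gives every $\alpha Q^iW_kQ^j\beta$, and hence the last identity. ∎

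We transport $G'$ by $T$. The two networks then share $\alpha$, $Q$, $\beta$ and all $W_k$. They differ only in their station projectors, $E_j$ and $E_j'=T^{-1}E_jT$, and our task is to match these.

### 4.2 Collisions

On products of two rows define

$$\mathcal Q(vv')=(vQ)v'+v(v'Q),\qquad \partial(vv')=(v\beta)v'+(v'\beta)v,\qquad \Pi_j(vv')=(vE_j)(v'E_j).$$

The operators $\mathcal Q$ and $\partial$ describe two independent jobs. Two jobs at one station share a server, which halves their total rate. So, with $\Pi=\sum_j\Pi_j$,

$$vW_k=\partial\,(1-\tfrac12\Pi)\,\big[\mathcal Q\,(1-\tfrac12\Pi)\big]^k(\alpha v).\tag{4}$$

Only $\Pi$ depends on the station projectors.

A *walk* goes from an entrance to an exit, and each step is an edge or a pause $j\to j$. Its weight is the product of the corresponding entries of $\alpha$, $Q$ and $\beta$. The *depth* $\delta_j$ is the least number of steps from an entrance to $j$, and $\varepsilon_j$ is the least number from $j$ to an exit. Put

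$$a_j=(\alpha Q^{\delta_j})_j,\qquad b_j=(Q^{\varepsilon_j}\beta)_j .$$

Fix $m\geq0$, and define the earlier stations $S$ and the *layer* $H$ by

$$S=\{j:\delta_j+\varepsilon_j<m\},\qquad H=\{j:\delta_j+\varepsilon_j=m\}.$$

A *tour* is an $m$-step walk that visits $H$. An edge $(i,j)$ with an endpoint in $H$ satisfies $\delta_i+1+\varepsilon_j\geq m$. It is *tight* if equality holds, which means that it lies on a tour. Otherwise it is *slack*. We use three weights.

| Symbol | Meaning |
|---|---|
| $f_j$ | $a_jb_j>0$, the total weight of the tours through $j\in H$; zero for $j\notin H$ |
| $g_{ij}$ | $a_iQ_{ij}b_j$, the total weight of the tours through a tight edge; zero for other pairs |
| $h_j$ | the total weight of the $(m+1)$-step walks that visit $j\in H$ |

Let $W_k^S$ be given by (4) with $\Pi$ replaced by $\sum_{j\in S}\Pi_j$.

**Lemma 2 (Collision expansion).** *In every network, $W_m^S-W_m=\sum_{j\in H}f_jE_j$. The matrix $X=W^S_{m+1}-W_{m+1}$ satisfies*

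$$X_{ij}=\kappa_{ij}Q_{ij}\quad(i\neq j),\qquad X_{jj}=(m+2)f_jQ_{jj}+h_j\quad(j\in H),$$

*where $\kappa_{ij}=(\varepsilon_i+1)f_i+(\delta_j+1)f_j-g_{ij}$.*

*Proof.* Expand (4) in insertions of $-\frac12\Pi_c$. Then $W_k^S-W_k$ is minus the sum of the terms with some insertion at $c\notin S$.

A single insertion, with $p$ factors $\mathcal Q$ acting before it and $q=k-p$ after it, contributes to entry $(i,j)$ of $W_k^S-W_k$ the amount

$$\sum_{s,t}\binom ps\binom qt(\alpha Q^{p-s})_c\,(Q^s)_{ic}\,(Q^t)_{cj}\,(Q^{q-t}\beta)_c .$$

A summand vanishes unless $k\ge\delta_c+\varepsilon_c+s+t$. For $k=m$ this leaves $\sum_c f_cE_c$.

For $k=m+1$, the summands with $s+t=1$ give $[(\delta_j+1)f_j+(\varepsilon_i+1)f_i]Q_{ij}$. Those with $s=t=0$ are diagonal. At $j\in H$ they give

$$(\alpha Q^{\delta_j+1})_j\,b_j+a_j\,(Q^{\varepsilon_j+1}\beta)_j=h_j+f_jQ_{jj},$$

because the walks that pause at $j$ are counted twice.

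Now take $n\ge2$ insertions. Successive ones, at $c$ and $c'$, are separated by $q\geq1$ factors $\mathcal Q$, and

$$\Pi_{c'}\mathcal Q^qx_c^2=\sum_s\binom qs(Q^s)_{cc'}(Q^{q-s})_{cc'}\,x_{c'}^2 .$$

This vanishes unless $q\ge2\operatorname{dist}(c,c')$, so $q\ge\operatorname{dist}(c,c')+1$. At least $\delta_c$ factors precede a first insertion at $c$, and at least $\varepsilon_c$ follow a last one. Hence $k\ge m+n-1$.

Such terms therefore do not occur for $k=m$. For $k=m+1$ there are two insertions, either both at one $j\in H$ or at the two ends of a tight edge $(i,j)$. They contribute $-f_jQ_{jj}$ and $-a_iQ_{ij}^2b_j$ respectively. Adding the contributions proves the lemma. ∎

## 5 Structure of a layer

### 5.1 Classes and segments

Two stations of $H$ are in the same *class* if they lie on the same tours. For generic $G$, distinct classes have distinct values of $f$. Indeed, a tour through $i$ that avoids $j$ gives a monomial of $f_i$ absent from $f_j$. A *segment* is a maximal subset of a class with consecutive depths, ordered by depth.

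**Lemma 3.**

- *(a) A tour visits $j\in H$ only at step $\delta_j$, and its stations in $H$ are consecutive. The stations of a class have distinct depths.*
- *(b) Successive stations of a segment are joined by a tight edge with $g=f$. Any other tight edge can leave a segment only at its last station, can enter one only at its first, and does not have both ends in one class.*
- *(c) A pipeline meeting $H$ lies in a segment. Successive stations $i,j$ of a segment form a link unless a slack edge leaves $i$ or enters $j$.*
- *(d) At most one tight edge goes from a given class to another. The same holds, in each direction, between a class and a station outside $H$.*
- *(e) A walk without slack edges that visits a class visits all of its stations.*

*Proof.* (a) A visit to $j$ occurs at a step between $\delta_j$ and $m-\varepsilon_j=\delta_j$. A station between two visits to $H$ lies on a shortest path to the later one and on a shortest path from the earlier one to an exit. So it belongs to $H$.

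(b) If $j$ follows $i$ in a segment, every tour through either uses $(i,j)$. This excludes other tight edges out of $i$ or into $j$. A tight edge inside $H$ raises depth by one, which gives the last assertion.

(c) The two ends of a link lie on the same walks and have consecutive depths. If $j$ follows $i$ in a segment, then $i$ is not an exit and $j$ is not an entrance, so (b) gives the rest.

(d) Suppose $(i,j)$ and $(i',j')$ are tight edges from $C$ to $C'$, with $\delta_i<\delta_{i'}$. Take a tour through $C$ and reroute it after $i'$ through $j'$. The new tour contains $j$, at step $\delta_i+1\le\delta_{i'}$, so the old one did too. Likewise, take a tour through $C'$ and reroute it before $j$ through $i$. The new tour contains $i'$, at a step at least $\delta_j$, so the old one did too. Thus $C=C'$. For a station outside $H$, tightness fixes the depth of the other endpoint.

(e) Take a maximal run of the walk inside $H$ and erase its pauses. It extends to a tour in which it is still a maximal run. By (a), it contains every station of $H$ on that tour. ∎

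### 5.2 The equation of a layer

The classes and the single stations outside $H$ divide every matrix into blocks. Call $U$ *depth-triangular* if its diagonal entries are $1$, and $U_{ij}=0$ for $i\ne j$ unless $i,j$ are in one class with $\delta_j<\delta_i$.

A pair $(i',j')\ne(i,j)$ is *beyond* $(i,j)$ if it is in the same block, with $\delta_{i'}\geq\delta_i$ and $\delta_{j'}\leq\delta_j$. Conjugation by a depth-triangular matrix changes $e_i^{\mathsf T}e_j$ only by entries beyond $(i,j)$.

To each block meeting $H$ assign a constant $\bar\kappa$:

- $(m+2)f$ on the diagonal block of a class;
- $\kappa_{ij}$ on an off-diagonal block containing a tight edge $(i,j)$, which is unique by Lemma 3(d);
- zero otherwise.

For $i\ne j$ with an index in $H$, put $w_{ij}=\bar\kappa-\kappa_{ij}$. The formula for $\kappa$ gives three properties.

- **(W1)** $w$ vanishes on tight edges. Within a class, $w_{ij}=f_i(\delta_i-\delta_j)$ when $\delta_j<\delta_i$.
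- **(W2)** $w>0$ beyond a tight edge $(i,j)$ joining different classes. Indeed, $w_{i'j'}=f_i(\delta_{i'}-\delta_i)+f_j(\delta_j-\delta_{j'})-g_{ij}$. One of the depth differences is at least $2$ by Lemma 3(b), and $g_{ij}\le\min(f_i,f_j)$.
- **(W3)** Beyond a slack edge $(i,j)$, we have $w_{i'j'}-w_{ij}=f_i(\delta_{i'}-\delta_i)+f_j(\delta_j-\delta_{j'})>0$.

When all slack entries are set to zero, $h_j$ takes a single value $c_C$ on each class $C$, by Lemma 3(e). Define

$$Y_{ij}=w_{ij}Q_{ij}\quad(i\ne j,\text{ an index in }H),\qquad Y_{jj}=c_C-h_j\quad(j\in C),$$

with all other entries zero. Then **$Y=0$ when the slack entries are zero**.

**Lemma 4.** *Let $G$ be minimal, with distinct values of $f$ on distinct classes, and let $G'$ have the same short data. Suppose that $S$ and its counterpart $S'$ have the same set of station projectors. Then $H'$ can be labelled by $H$ so that $E'_j=U^{-1}E_jU$ for $j\in H$, where $U$ is depth-triangular and*

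$$(UYU^{-1})_{ij}=w_{ij}\,(UQU^{-1})_{ij}\qquad(i\ne j,\text{ an index in }H).\tag{E}$$

*Proof.* The networks share $W_k$ and $W_k^S$. By Lemma 2 they share $X$, and $\sum_Hf_jE_j=\sum_{H'}f_j'E_j'$. Comparing eigenprojectors, $H'$ splits into sets $C'$, one for each class $C$, with

$$E_C:=\sum_{j\in C}E_j=\sum_{j\in C'}E'_j .$$

Depths in $C$ are distinct. So the rows $\alpha Q^kE_C$ with $k\le t$ span the space of the stations of $C$ of depth at most $t$. These rows also lie in the corresponding space for $C'$. Hence $C'$ has at least as many stations of depth at most $t$ as $C$ does. The columns $E_CQ^k\beta$ with $k<m-t$ give the same inequality for depths above $t$.

Since $|C'|=|C|$, both inequalities are equalities. The depths agree, and so do the nested spaces. Label $C'$ by depth, and let row $j$ of $U$ be the vector spanning the image of $E'_j$, scaled so that $U_{jj}=1$. With identity rows outside $H$, this is the required matrix.

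Put $\tilde Q=UQU^{-1}$ and $\tilde X=UXU^{-1}$, and apply Lemma 2 to $G'$. We check that its coefficients are those of $G$.

- For $j\in S$, the projector $E_j$ determines $\delta_j$ and $\varepsilon_j$.
- For $j\in S\cup H$, the change of basis preserves $a_j$ and $b_j$. This is because $\alpha Q^{\delta_j}$ vanishes at deeper stations of the class of $j$, and $Q^{\varepsilon_j}\beta$ at shallower ones.
- A pair meeting $H$ with $\delta_i+1+\varepsilon_j=m$ is beyond no nonzero entry of $Q$, so $\tilde Q_{ij}=Q_{ij}$ there.

Thus $f$, $g$ and $\kappa$ agree on $S\cup H$. For $j\notin S\cup H$, neither $\kappa_{ij}$ nor $\kappa_{ji}$ depends on $j$, so the basis used for those stations does not matter. Hence $\tilde X_{ij}=\kappa_{ij}\tilde Q_{ij}$ for the pairs in (E).

On every block meeting $H$ we have $Y=\bar\kappa Q-X+\sum_Cc_CE_C$. Conjugating by the block-diagonal matrix $U$ gives (E). ∎

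## 6 Rigidity

Until Section 6.4, $G$ is generic. We solve (E) with the slack edges removed, and then show that restoring them leaves only rearrangements.

Let $\theta$ be the vector of slack entries, and let $\Bbbk$ be the field generated by all other entries of $\alpha,Q,\beta$. Then $\theta$ is algebraically independent over $\Bbbk$. The numbers $f$ and $g$ are sums of tour weights, so $w$ has entries in $\Bbbk$. Thus (E) is a polynomial system in $U$ over $\Bbbk[\theta]$.

We will use one fact about loads: **at $\theta=0$, the load of $j\in H$ is positive and differs from every other load.** Deleting edges leaves $-Q$ invertible with nonnegative inverse, and $j$ still lies on a tour, so $\rho_j>0$. Multiplying row $j$ of $Q$ and $\beta_j$ by a constant divides $\rho_j$ by that constant and fixes the other loads. By algebraic independence, an equality of two loads would survive this scaling, which is impossible.

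Now rescale the basis so that the edges between successive stations of a segment have weight $1$. The scale factors lie in $\Bbbk$, and (E) is unchanged.

### 6.1 Removing the slack edges

At $\theta=0$, the block of $Q$ on a class is a direct sum of bidiagonal matrices $J_A$, one for each segment $A$. Let $\sigma$ be a permutation preserving every segment. Put $\mu'_k=\mu_{\sigma(k)}$, and let $Q_\sigma$ be $Q(0)$ with $\mu$ replaced by $\mu'$ on the diagonal.

Number a segment $1,\dots,n$ and define

$$\xi_j(s)=\prod_{k<j}(s+\mu_k),\qquad \zeta_i(s)=\prod_{k>i}(s+\mu_k).$$

Define $\xi'_j$, $\zeta'_i$ and $J'_A$ in the same way from $\mu'$. Let $U_\sigma$ have rows $e_1\xi'_j(J_A)$ on each segment, and identity rows elsewhere. It is depth-triangular and conjugates $J_A$ to $J'_A$. It agrees with the identity in the first row and last column of each segment. By Lemma 3(b), $U_\sigma Q(0)U_\sigma^{-1}=Q_\sigma$.

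The following fact is used repeatedly. Let $1+Z$ be depth-triangular, and let $A,B$ be segments of one class.

> **(∗)** If $[Z,Q_\sigma]_{AB}$ is zero (for $A\ne B$) or diagonal (for $A=B$), then $Z_{AB}=0$.

The block in question is $Z_{AB}J'_B-J'_AZ_{AB}$. For $A\ne B$, the two spectra are disjoint, so the claim follows. For $A=B$, the commutator has trace zero against every power of $J'_A$. If it is diagonal, it therefore vanishes, by the Vandermonde determinant. Then $Z_{AA}$ commutes with $J'_A$ and kills the cyclic row $e_1$, so it is zero.

**Lemma 5.** *Let $U$ be the matrix of Lemma 4. The ring $R=\Bbbk[\theta,U]$ generated by $\theta$ and the entries of $U$ embeds over $\Bbbk[\theta]$ in $\Bbbk[[\theta]]$. The resulting series $U(\theta)$ has constant term $U_\sigma$ for some $\sigma$. If $\sigma$ preserves every pipeline, then $U=U_\sigma$.*

*Proof.* **Step 1: the solutions at $\theta=0$.** Work over any extension of $\Bbbk$. Since $Y=0$, equation (E) and (W1) show that $UQU^{-1}$ differs from $Q(0)$, on each class block, only on the diagonal. Write $\tilde J_A$ for its segment blocks. Then $U_{AB}J_B=\tilde J_AU_{AB}$.

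Taking $A=B$ shows that the new diagonal is a permutation of the old one on each segment. Disjointness of spectra then gives $U_{AB}=0$ for $A\neq B$. Each $U_{AA}$ is determined by its first row. So $U=U_\sigma$.

The linearisation of (E) at this solution, in the direction $ZU_\sigma$, forces $[Z,Q_\sigma]$ to be diagonal on each class. By (∗), the linearisation is injective.

**Step 2: $R$ is a finite $\Bbbk[\theta]$-module.** Give the unknown $U_{ij}$ weight $\delta_i-\delta_j$, and give $\theta$ weight zero. Let $Q_+$ consist of the tight entries inside $H$. For distinct $i,j\in H$ with $\delta_j\le\delta_i$, equation (E) has the form

$$w_{ij}(UQ_+U^{-1})_{ij}+(\text{terms of lower weight})=0 .$$

The displayed term is homogeneous of weight $\delta_i-\delta_j+1$, with coefficients in $\Bbbk$.

Suppose all these leading terms vanish at some $U$ over the algebraic closure of $\Bbbk$. By (W1) and (W2), $UQ_+U^{-1}-Q_+$ is diagonal. Each class block of $UQ_+U^{-1}$ is then triangular and nilpotent, so that diagonal is zero. Thus $U$ commutes with $Q_+$, as well as with each $E_C$.

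Let $i$ be the first station of a class $C$, so that $e_iU=e_i$. For $j\in C$, the row $e_iQ_+^{\delta_j-\delta_i}E_C$ is a positive multiple of $e_j$, by Lemma 3(a). Hence $e_jU=e_j$, and $U=1$.

By the Nullstellensatz, every monomial of large weight lies in the ideal of the leading terms. In $R$, such a monomial is a $\Bbbk[\theta]$-combination of monomials of lower weight. This proves finiteness.

**Step 3: the embedding.** By lying over, $R$ has a maximal ideal $\mathfrak m$ containing $\theta$. By Step 1, $U\equiv U_\sigma \pmod{\mathfrak m}$ for some $\sigma$, so $R/\mathfrak m=\Bbbk$. Injectivity of the linearisation gives $\mathfrak m=(\theta)+\mathfrak m^2$. The completion of $R$ at $\mathfrak m$ is therefore a quotient of $\Bbbk[[\theta]]$.

The ring $R$ is a finitely generated $\Bbbk$-domain, finite over $\Bbbk[\theta]$. Its completion thus has the same dimension as $\Bbbk[[\theta]]$, so the quotient map is an isomorphism. A Noetherian domain embeds in its completion at a maximal ideal.

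**Step 4: uniqueness.** Suppose $\sigma$ preserves every pipeline. Then $U_\sigma$ is block-diagonal over pipelines, since the product of the corresponding pipeline matrices solves the same conjugation problem. Every edge other than a link leaves a pipeline at its last station and enters one at its first. Also, $h_j$ is constant on pipelines.

It follows that, for all $\theta$, conjugation by $U_\sigma$ fixes $Y$ and the off-diagonal part of $Q$. So the constant series $U_\sigma$ solves (E). The lowest-order part of $U(\theta)-U_\sigma$ solves the linearised system, and is therefore zero. ∎

### 6.2 Restoring one slack edge

**Lemma 6.** *The permutation $\sigma$ of Lemma 5 preserves every pipeline.*

*Proof.* Fix a slack edge $(i,j)$. Put $y=U_\sigma e_i^{\mathsf T}$ and $v=e_jU_\sigma^{-1}$. On the segments of $i$ and $j$, when these stations are in $H$, the entries are determined by

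$$\zeta_i=\sum_{i'\geq i}y_{i'}\zeta'_{i'},\qquad \xi_j=\sum_{j'\leq j}v_{j'}\xi'_{j'} .$$

They are homogeneous polynomials in $\mu$, with $y_i=v_j=1$. Let $y_+$ be the entry at the successor of $i$ in its segment, and $v_-$ the entry at the predecessor of $j$. Each is taken as zero if there is no such station. Comparing coefficients gives

$$y_+=\sum_{k\text{ after }i}(\mu_k-\mu'_k),\qquad v_-=\sum_{k\text{ before }j}(\mu_k-\mu'_k),\tag{5}$$

with the sums taken within the respective segments.

The $\mu_k$ are algebraically independent. So $y_+=0$ means that $\sigma$ preserves the set of stations after $i$, and $v_-=0$ means that it preserves the set before $j$. By Lemma 3(c), it suffices to prove $y_+=v_-=0$ for every slack edge.

In the series $U(\theta)$, set all other slack variables to zero and write $\theta$ for $Q_{ij}$. Modulo $\theta^2$,

$$U=(1+\theta Z)U_\sigma,\qquad UQU^{-1}=Q_\sigma+\theta M,\qquad M=yv+[Z,Q_\sigma].$$

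Also $Y=\theta(w_{ij}e_i^{\mathsf T}e_j+\Lambda)$, where $\Lambda$ is diagonal. Equation (E) becomes

$$w_{i'j'}M_{i'j'}=w_{ij}\,y_{i'}v_{j'}+(U_\sigma\Lambda U_\sigma^{-1})_{i'j'}\qquad(i'\neq j').\tag{6}$$

The last term is supported on the diagonal blocks of segments.

**Case 1: $i$ and $j$ are not in one class.** By (6), (W1) and (∗), $Z_{AB}=0$ for distinct segments. Within each segment, $Z$ has zero first row and zero last column. By Lemma 3(b), $[Z,Q_\sigma]$ then vanishes outside the diagonal blocks of segments.

On the block of $(i,j)$, equation (6) therefore reads $(w_{i'j'}-w_{ij})y_{i'}v_{j'}=0$. Property (W3) gives $y_+=v_-=0$.

In the remaining cases $i$ and $j$ are in one class, with $d=\delta_i-\delta_j\geq1$. A walk using $(i,j)$ has at least $m+2$ steps, so $\Lambda=0$. Between different classes, $M$ is supported beyond tight edges, and it vanishes by (6) and (W2). Within a class, $M$ vanishes above the diagonal, and below the diagonal

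$$M_{i'j'}=\frac{d}{\delta_{i'}-\delta_{j'}}\;y_{i'}v_{j'} .\tag{7}$$

**Case 2: $i$ and $j$ are in different segments of one class.** By (7) and (∗), every $Z_{AA}$ is zero. So $M$ has zero diagonal.

Let $P$ be the restriction of $Q_\sigma$ to $H$. On $H$ we have $M-yv=[Z,P]$, so

$$\operatorname{tr}\big((M-yv)P^{d+1}\big)=0 .$$

By (7), $M-yv$ is supported on pairs beyond $(i,j)$, and these have depth difference at least $d+1$. The matrix $P$ raises depth by at most one. Only the two pairs with depth difference exactly $d+1$ contribute to the trace, which equals

$$-\frac{(P^d)_{ji}}{d+1}\,(y_++v_-).$$

Since $(P^d)_{ji}>0$, we get $y_++v_-=0$. By (5), the two terms are linear forms in disjoint sets of the $\mu_k$. Both therefore vanish.

**Case 3: $i$ and $j$ are in one segment $A=\{1,\dots,n\}$.** Here we use the loads. By (7) and (∗), $U$ is block-diagonal over segments modulo $\theta^2$. Thus $Q_A$ is similar, modulo $\theta^2$, to $\tilde Q_A=J'_A+\theta M_{AA}$. Write $M_{kk}=-\eta_k$. Equating characteristic polynomials at first order gives

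$$\sum_k\eta_k\prod_{l\ne k}(s+\mu'_l)=\sum_{j'<i'}M_{i'j'}\,\xi'_{j'}(s)\zeta'_{i'}(s)-\xi_j(s)\zeta_i(s).\tag{8}$$

By (7), the right side is a polynomial in $(s,\mu)$ over $\mathbb Q$, of degree at most $n-1-d$.

For $k\in A$, the load $\rho'_k=(rU^{-1})_k(Ur^*)_k$ of $G'$ equals some load of $G$. This is an identity in $R[1/\det Q]$, so it holds for our series.

The segment is now entered only at $1$ and left only from $n$. Hence

$$r_A=c\,e_1(-Q_A)^{-1},\qquad r^*_A=c^*(-Q_A)^{-1}e_n^{\mathsf T},$$

for series $c,c^*$ with nonzero constant terms. Let $D=\det(-Q_A)$, and let $\Gamma_k=\partial D/\partial\mu_k$ be the $k$-th principal cofactor. Differentiating $[(-Q_A)^{-1}]_{1n}=1/D$ in $\mu_k$ gives

$$\rho_k=cc^*\,\Gamma_k/D^2 .$$

In the same way $\rho'_k=cc^*\tilde\Gamma_k/D^2$ modulo $\theta^2$, where $\tilde\Gamma_k$ is the cofactor of $-\tilde Q_A$.

At $\theta=0$ these formulas give $\rho'_k=\rho_{\sigma(k)}$, and no other load takes that value. So the load of $G$ that equals $\rho_k'$ is $\rho_{\sigma(k)}$, and $\tilde\Gamma_k=\Gamma_{\sigma(k)}$ modulo $\theta^2$.

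Expanding the determinants, again modulo $\theta^2$,

$$\mu_k\Gamma_k=D+\theta\,\xi_j(0)\zeta_i(0)\,\mathbf 1\{j\le k\le i\},\qquad (\mu'_k+\theta\eta_k)\,\tilde\Gamma_k=D+\theta\,\Sigma_k,$$

where

$$\Sigma_k=\sum_{j'\le k\le i',\ j'<i'}M_{i'j'}\,\xi'_{j'}(0)\zeta'_{i'}(0).$$

Comparing the first formula at $\sigma(k)$ with the second at $k$ yields

$$\eta_k\prod_{l\ne k}\mu'_l=\Sigma_k-\xi_j(0)\zeta_i(0)\,\mathbf 1\{j\le\sigma(k)\le i\}.\tag{9}$$

By (9), $\eta_k\prod_{l\ne k}\mu'_l$ is a polynomial in $\mu$. By (8) at $s=-\mu'_k$, the product $\eta_k\prod_{l\ne k}(\mu'_l-\mu'_k)$ is a polynomial of degree less than $n-1$. The two multipliers are coprime, so $\eta_k$ is itself a polynomial. The degree bound forces $\eta_k=0$.

The right side of (9) therefore vanishes identically in $\mu$. At $\mu=(1,\dots,1)$ we have $y=e_i^{\mathsf T}$ and $v=e_j$, so $\Sigma_k=\mathbf 1\{j\le k\le i\}$. Hence $\sigma$ preserves $\{j,\dots,i\}$, and $\Sigma_k=0$ for $k<j$.

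If $j\ge2$, put $\Sigma_0=0$ and subtract:

$$0=\Sigma_{j-1}-\Sigma_{j-2}=v_-\,\xi'_{j-1}(0)\sum_{i'\ge i}\frac{d}{i'-j+1}\,y_{i'}\zeta'_{i'}(0).$$

The last sum equals $d/(d+1)$ at $\mu=(1,\dots,1)$, so it is a nonzero polynomial. Thus $v_-=0$, which also holds trivially if $j=1$. Now $\sigma$ preserves both $\{1,\dots,j-1\}$ and $\{j,\dots,i\}$, so $y_+=0$ as well. ∎

### 6.3 Proof of Theorem 1

Let $G$ be generic, and let $G'$ have the same short data. We match their station projectors by induction on $m$. For $m=0$, both $S$ and $S'$ are empty.

Suppose the projectors of $S$ and $S'$ agree. By Lemmas 4–6, the projectors of $H'$ are $U_\sigma^{-1}E_jU_\sigma$, where $\sigma$ preserves every pipeline. Conjugation by $U_\sigma$ only permutes the diagonal of $Q$ within pipelines. The resulting triple is diagonally similar to that of the rearrangement $G_\sigma$, because the product of the service rates along each pipeline is unchanged.

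Replace $G$ by $G_\sigma$. Its rates generate the same field, so it is generic, and it has the same data by Proposition 1. Its projectors agree with those of $G'$ on $S\cup H$. This completes the inductive step.

After the last layer, all projectors agree. Up to relabelling, the similarity between the two networks in their original coordinates is then diagonal. It maps $r^*=\mathbf 1$ to $\mathbf 1$, so it is the identity.

It remains to produce $\Delta$. Since $m\le2K-2$, the argument used only equality of the loads and (3) for $k\le2K-1$. Consider the rates for which some $K$-station network satisfies these finitely many conditions without being a relabelled rearrangement. By the Tarski–Seidenberg theorem this set is semialgebraic. It contains no generic point, so it has empty interior and lies in the zero set of a nonzero polynomial. Multiply that polynomial by $\det(\alpha Q^{i+j}\beta)$ and by $\prod_{i<j}(\mu_i-\mu_j)$ to obtain $\Delta$. ∎

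### 6.4 Two cases with weaker assumptions

**Proposition 2.** *The equivalences of Theorem 1 also hold:*

- *(a) for every stable tandem $G$;*
- *(b) for every fixed $\alpha$ and $p$ and almost every stable $\mu$, if every station of $G$ is an entrance or every station is an exit.*

*Proof.* (a) A tandem is always minimal. Its only nonempty layer is a single segment with no slack edge. Lemma 4 applies with $Y=0$, so $UQU^{-1}$ is bidiagonal with the spectrum of $Q$, while $\alpha$ and $\beta$ are unchanged. Thus $G'$ is a tandem with permuted service rates.

(b) Stations of one class have distinct $\delta$ and distinct $\varepsilon$. So every class is a single station. Within a layer, the $f_j$ are distinct polynomials in $\mu$, because $\mu_j$ divides the weight of a tour exactly when the tour visits $j$. Lemma 4 then gives $U=1$ in every layer, provided $G$ is minimal.

Suppose the rows $\alpha Q^k$ do not span. Then $Qu=su$ and $\alpha u=0$ for some complex $s\ne0$ and some column $u\ne0$, with support $I$. Writing $p=(p_{ij})$, we have

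$$(pu)_i=0\quad(i\notin I),\qquad \mu_i=\frac{su_i}{(pu-u)_i}\quad(i\in I).$$

The set $I$ contains an entrance or receives an edge from outside. So $u\in\mathbb C^I$ satisfies a nontrivial linear condition independent of $\mu$. Up to scale it has at most $|I|-2$ parameters, and $s$ adds one. Hence $(\mu_i)_{i\in I}$ lies in a proper algebraic set. The columns $Q^k\beta$ are treated in the same way, using a left eigenvector multiplied entrywise by $\mu$. ∎

## 7 Related work

**Prediction from aggregates.** Casamayor Pujol et al. (2026) compute linear responses from two-time covariances of a sufficient aggregate. Their formulas are explicit and apply beyond Jackson networks. Corollary 1 assumes the Jackson form, but covers finite changes and controls for which $N$ is not sufficient. Together with their resolution theorem, Corollary 2 shows that a feed-forward network with $\Delta\ne0$ has no admissible aggregate for load control unless it is a union of tandems.

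**Inference in queueing networks.** The closest work is Glynn and Mandjes (2026). From records of entry and exit stations, they prove identifiability for almost all service rates when all stations are entrances or all are exits. They also give estimators and analyse two-station tandems with and without feedback. Proposition 2(b) recovers their generic identifiability, up to labels, without those records, and Theorem 1 covers all graphs. Gupta et al. (2025) recover infinite-server networks from station-level counts. Baccelli, Kauffmann and Veitch (2009) survey inverse problems in queueing.

**Hidden Markov structure.** Equivalence of finite aggregated Markov processes is described through linear changes of basis (Larget, 1998), as is the non-uniqueness of phase-type representations (Commault and Mocanu, 2003). Lemma 1 belongs to that theory. Sections 4.2–6 decide which changes of basis are compatible with queueing. Pemmasani (2026) solves a comparable problem for the occupation times of a finite chain.

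**Interchangeability.** Tsoucas and Walrand (1987) prove Weber's theorem by coupling. Petrov and Saenz (2022) construct operators that exchange neighbouring rates in integrable particle systems. Appendix A uses an intertwiner of that kind.

## 8 Limitations and open problems

1. **Exceptional rates.** We do not compute $\Delta$, and Theorem 1 says nothing about identical parallel replicas. We know of no counterexample at exceptional rates and conjecture that there is none. Networks with identical replicas are not minimal, so they need a different argument.
2. **Statistics.** Short busy periods are rare under heavy load, and the proof uses high derivatives of their densities. Efficient estimators and sample sizes are open.
3. **Other stations.** Multi-server stations, blocking and non-exponential service are not covered. Two jobs do not interact at a station with two servers, so longer busy periods would be needed to observe a collision there.

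## 9 Conclusion

For almost all rates, the total count of a single-server Jackson network hides only the station labels and the order of the stations within each pipeline. Its histogram gives the loads, one job gives the linear dynamics up to a change of basis, and collisions with a second job, together with the loads, fix that basis up to Weber's interchanges. The responses in Corollary 1 are therefore determined by passive observation of the count, whether or not the count is sufficient or reversible.

## Appendix A: Proof of Proposition 1

It suffices to exchange the service rates across one link $(1,2)$. Substitute $x_2/\mu_1$ for $x_2$. The terms of $\mathcal A,\mathcal L,\mathcal D$ that involve $x_2$ or $\varphi_1$ then add up to

$$\mathcal K(\mu_1,\mu_2)=x_2\varphi_1-\mu_1x_1\varphi_1-\mu_2x_2\varphi_2 .$$

All other terms are symmetric in $\mu_1,\mu_2$ and commute with $\mathcal B=x_1\varphi_2$. Using $\varphi_ix_i=1$,

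$$\mathcal K(\mu_1,\mu_2)=(1-\mu_1\mathcal B)\,x_2\varphi_1\,(1-\mu_2\mathcal B)-\mu_1\mu_2\mathcal B .$$

The operator $\mathcal B$ is nilpotent in each degree. So $\Omega=(1-\mu_2\mathcal B)(1-\mu_1\mathcal B)^{-1}$ is well defined and invertible, and

$$\Omega\,\mathcal K(\mu_1,\mu_2)=\mathcal K(\mu_2,\mu_1)\,\Omega .$$

Composing $\Omega$ with the substitutions for the two networks gives the required map.

Total mass is the unique linear functional that equals $1$ on the constant polynomial $1$ and vanishes on the range of $\mathcal L+\mathcal D$. Uniqueness holds because $\mathcal L$ is invertible in each positive degree. The map therefore preserves total mass. The density of any finite path of $N$ from the empty state is the total mass of a product of $\mathcal A$, $\mathcal D$ and $e^{t(\mathcal L-\lambda)}$ applied to $1$. So the two laws agree from the empty state, and hence also in stationarity. ∎
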